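# The Fastest Convergence under Sampled-Data and Event-Triggered Boundary Control of 1-D Reaction-Diffusion PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how fast a disturbance-free 1-D reaction-diffusion PDE can be driven to zero through a zero-order hold at one boundary. The coefficients are known and may vary in space, and the actuation may be of Dirichlet, Neumann or Robin type. Let $\mu_k$ be the open-loop modal decay rates, $\ell$ the diffusive length of the domain, and $N(t)$ the number of control updates up to time $t$. Two classes of schedules are treated.

In the first class, the hold lengths satisfy $jh_j/\log j\to\infty$, as they do under any minimal dwell-time. A linear state feedback designed for the schedule gives the decay $\exp(-\int_0^t\mu_{N(\sigma)}d\sigma)$. For suitable initial conditions, no choice of inputs and update times in this class gains a fixed fraction of the gap to the next eigenvalue. Sampling with period $h$ attains $\exp(-\pi^2t^3/(3\ell^2h^2)+O(t^2))$. No event-triggered controller with a minimal dwell-time and the same average update rate improves this cubic coefficient on any nonzero trajectory.

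In the second class, the updates accumulate at a finite time $T$, are separated in the clock $1/(T-t)$, and satisfy $N(t)\sim D/(T-t)$. Finite-time stabilization is possible if $D>\ell^2/(2\pi)$ and impossible if $D<\ell^2/(2\pi)$. Above this threshold, the supremum of the achievable exponents $\kappa$ in the decay $e^{-\kappa/(T-t)}$ is $\pi^2D^2/\ell^2-\ell^2/4$. The cubic coefficient, the threshold and the exponent are unchanged when only one boundary output is measured, continuously in time.

## 1. Introduction

A digital controller acts on a plant through a hold device, and each new value sent to the actuator uses computation and communication. Sampled-data control leaves the update times to a clock [1], whereas event-triggered control selects them from the measurements [2]. In either case, the designer would like to know how much convergence a given number of updates can buy, and whether state-dependent timing buys more.

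For infinite-dimensional systems, conditions under which fast periodic sampling preserves stability are given in [3]. The authors of [4] show that boundary feedback laws for 1-D parabolic PDEs tolerate all schedules of sufficiently small diameter. Sampled-data output feedback for heat equations is constructed in [5], and general stability criteria for impulsive systems are applied to sampled boundary control in [6].

Event-triggered boundary controllers for reaction-diffusion PDEs have been obtained by backstepping [7] and by modal decomposition [8]. Our starting point is the work of Rathnayake, Diagne and Karafyllis [9], who treat both implementations for one plant with Robin actuation and collocated sensing. They obtain a conservative sampling diameter and a minimal dwell-time, and they point out that other actuator and sensor configurations obstruct their analysis. The recent paper [10] gives a general observer-based theory for bounded input and output operators, with an example in which no uniform dwell-time is compatible with bounded trajectories. The designs in these works give exponential convergence, and do not identify the best convergence that a schedule allows. For a scalar plant driven by noise, event-triggering is known to outperform periodic sampling [11].

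Without the hold, a 1-D parabolic PDE can be steered to zero in finite time [12], also by feedback [14,15]. With a hold, the authors of [16] study time-optimal steering to a ball. Null controllability by impulses at a sequence of times is proved in [17], but there each impulse is distributed in space and has infinitely many degrees of freedom. A boundary update supplies a single number.

This paper gives matching upper and lower bounds for the disturbance-free plant. With the notation of the abstract, the results are as follows.

* If $jh_j/\log j\to\infty$, a linear sampled-data feedback makes the state decay, after $N$ updates, at the rate $\mu_N$ of the $N$-th open-loop mode (Theorem 1). Within this class, state-dependent timing does not improve this law in the worst case (Theorem 3).
* If the updates accumulate at $T<\infty$, are separated in the clock $1/(T-t)$, and have density $D$ in that clock, the optimal exponent is
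$$\kappa(D):=\frac{\pi^2D^2}{\ell^2}-\frac{\ell^2}{4}.$$
A linear sampled-data feedback achieves $\|u[t]\|=O(e^{-\kappa/(T-t)})$ for any given $\kappa\in(0,\kappa(D))$ (Theorem 2). No nonzero solution does so with a positive $\kappa>\kappa(D)$, and none tends to zero at $T$ if $\kappa(D)<0$ (Theorem 4).

The feedback laws use the exact model and a schedule known in advance. The lower bounds concern individual trajectories, so they apply to every controller and trigger whose update times fall in these classes.

Our tools are classical. We use the moment method [12], Laguerre's proof of the rule of signs and the central index of a series [18], the methods of Pólya, V. Bernstein and Levinson for gap theorems [19,20], and the frame theorem of Duffin and Schaeffer [21]. Holomorphic extension of heat potentials, and the substitution $s=1/(T-t)$ that turns them into Laplace transforms, are borrowed from the study of reachable states [22,23].

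Section 2 describes the plant and the schedules. Section 3 constructs the sampled-data controllers, and Section 4 proves the lower bounds. An example and conclusions follow in Sections 5 and 6.

*Notation:* $u[t]$ is the profile $u(\cdot,t)$, $\|\cdot\|$ is the norm of $L^2(0,1)$, and $x_+=\max\{x,0\}$. The letters $C,c$ denote positive constants that may change from line to line. Zeros are counted with multiplicity.

## 2. Boundary Control under Zero-Order Hold

Let us consider the system
$$
\begin{aligned}
&u_t=(\varepsilon(x)u_x)_x+\lambda(x)u,\qquad 0<x<1,\\
&\alpha_0u(0,t)+\beta_0u_x(0,t)=0,\\
&\alpha_1u(1,t)+\beta_1u_x(1,t)=U(t),
\end{aligned}\tag{1}
$$
with real data, $u[0]\in L^2(0,1)$, and the output $Y(t)=\alpha u(i,t)+\beta u_x(i,t)$ at one end $i\in\{0,1\}$. The following holds throughout.

**Assumption 1.** $\varepsilon\in C^2([0,1])$ is positive, $\lambda\in C^0([0,1])$, the pairs $(\alpha_0,\beta_0)$ and $(\alpha_1,\beta_1)$ are nonzero, and $(\alpha,\beta)$ is not a multiple of $(\alpha_i,\beta_i)$.

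**Remark 1.** The plant of [9] has constant coefficients, $u(0,t)=0$, $u_x(1,t)+qu(1,t)=U(t)$ and $Y(t)=u(1,t)$. The restriction $q>\lambda/(2\varepsilon)$ imposed there is not needed here.

Let $A\phi=-(\varepsilon\phi')'-\lambda\phi$ with the homogeneous boundary conditions. It has eigenvalues $\mu_1<\mu_2<\cdots$ and an orthonormal basis of eigenfunctions $\phi_k$. Define
$$\ell=\int_0^1\frac{dx}{\sqrt{\varepsilon(x)}},\qquad c_k=\alpha\phi_k(i)+\beta\phi_k'(i).$$
Put $b_k=\varepsilon(1)\phi_k(1)/\beta_1$ if $\beta_1\ne0$, and $b_k=-\varepsilon(1)\phi_k'(1)/\alpha_1$ otherwise. The classical Sturm–Liouville asymptotics [24] give, for some $k_0\in\{0,\frac12,1\}$,
$$\sqrt{\mu_k}=\frac{\pi(k-k_0)}{\ell}+O(1/k),\qquad c\le|b_k|,|c_k|\le Ck.\tag{2}$$
In particular, $\mu_k-\mu_n\ge c(k^2-n^2)$ for all $k>n$.

A *schedule* is a sequence $0=t_0<t_1<\cdots$ with limit $T\le\infty$. The input is $U(t)=U_j$ on $[t_j,t_{j+1})$. We write
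$$h_j=t_{j+1}-t_j,\qquad N(t)=\#\{j:t_j\le t\},\qquad v_j=U_j-U_{j-1},\quad U_{-1}=0.$$
We allow $v_j=0$, so fictitious update times may be added to a schedule.

### 2.1 Well-posedness and State Reconstruction

Let $r$ be the response of (1) to $U\equiv1$ from the zero state. Subtracting a polynomial that satisfies the boundary conditions shows that $r$ is continuous in $L^2$ for $t\ge0$ and in $H^2$ for $t>0$. The unique solution $u\in C^0([0,T);L^2(0,1))$ is given by
$$u[t_j+\sigma]=e^{-\sigma A}u[t_j]+U_jr[\sigma],\qquad0\le\sigma\le h_j.$$
Its modes $u_k(t)=\int_0^1u(x,t)\phi_k(x)dx$ satisfy $\dot u_k=-\mu_ku_k+b_kU$, that is,
$$e^{\mu_kt}u_k(t)=u_k(0)+b_k\int_0^te^{\mu_k\sigma}U(\sigma)d\sigma.\tag{3}$$
If $U$ is constant on an interval $J$ of length at most one, integrating the equation for $u_1$ over $J$ gives
$$|U|\le C|J|^{-1}\sup_{t\in J}\|u[t]\|.\tag{4}$$

**Proposition 1.** *The state $u[t_{j+1}]$ is a bounded linear function of $U_j$ and of $Y\in L^2(t_j+h_j/2,t_{j+1})$.*

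*Proof:* By [13] and (2), the functions $e^{-\mu_k\sigma}$ have a biorthogonal family $(\psi_k)$ in $L^2(0,h_j/2)$ with norms $O(e^{\delta\mu_k})$ for every $\delta>0$. After subtracting the output of $U_jr$, the measurement at time $t_j+h_j/2+\sigma$ is
$$\tilde Y(\sigma)=\sum_kc_ku_k(t_j)e^{-\mu_kh_j/2}e^{-\mu_k\sigma}.$$
Hence $u[t_{j+1}]=U_jr[h_j]+\sum_kc_k^{-1}e^{-\mu_kh_j/2}\langle\tilde Y,\psi_k\rangle\phi_k$. The series defines a bounded operator. ∎

Our controllers will satisfy the moment conditions
$$\hat U(\mu_k)=-\frac{u_k(0)}{b_k}\quad(k\ge1),\qquad\text{where }\hat U(p):=\int_0^Te^{pt}U(t)dt.\tag{5}$$

**Proposition 2.** *Let $E$ be convex and continuous on $[0,T)$, let $|U(t)|\le Me^{-E(t)}$, and let (5) hold. If $p$ is a subgradient of $E$ at $t$, then*
$$|u_k(t)|\le\Big(e^{E(0)}|u_k(0)|+M|b_k|\min\big\{T,|\mu_k-p|^{-1}\big\}\Big)e^{-E(t)}.$$

*Proof:* We have $E(\sigma)\ge E(t)+p(\sigma-t)$ for all $\sigma$. Thus $|U(\sigma)|\le Me^{-E(t)}e^{-p(\sigma-t)}$ and $e^{-pt}\le e^{E(0)-E(t)}$. If $\mu_k\ge p$, insert these bounds in (3). If $\mu_k<p$, insert the first one in
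$$u_k(t)=-b_k\int_t^Te^{\mu_k(\sigma-t)}U(\sigma)d\sigma,$$
which follows from (3) and (5). ∎

### 2.2 Two Classes of Schedules

**Definition 1.** A schedule is *moderate* if $jh_j/\log j\to\infty$.

A moderate schedule has $t_j/\log j\to\infty$, so $T=\infty$. Every schedule with a minimal dwell-time is moderate, and so is $t_j=j^a$ for every $a>0$.

**Definition 2.** For $D>0$, an increasing sequence $(r_n)$ of positive numbers is *$D$-regular* if $\inf_n(r_{n+1}-r_n)>0$ and $n/r_n\to D$. A schedule with $T<\infty$ has *rate $D$* if the sequence $s_j:=1/(T-t_j)$ is $D$-regular.

For such a schedule, $N(t)\sim D/(T-t)$ and $s_{j+1}/s_j\to1$.

## 3. Sampled-Data Boundary Control

In this section we construct feedback laws
$$U_j=\int_0^1K_j(x)u(x,t_j)dx,\qquad K_j\in L^2(0,1).\tag{6}$$
Theorem 1 treats moderate schedules and rests on Lemmas 1 and 2. Theorem 2 treats schedules of rate $D$ and rests on Lemmas 3–5.

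### 3.1 Infinite Horizon

**Lemma 1.** *For a moderate schedule and any $\delta>0$, as $n\to\infty$,*
$$\sum_{j\ne n}e^{-\delta n|t_j-t_n|}=O(n^{-2}),\qquad\sigma_n:=\sum_{j<n}\frac1{t_n-t_j}=o(n).$$

*Proof:* Fix $M\ge4/\delta$. For large $n$ we have $h_i\ge M(\log n)/\max\{i,n\}$ for all $i$. Therefore
$$t_n-t_j\ge\frac{M(n-j)\log n}{n}\quad(j<n),\qquad t_j-t_n\ge M\log n\,\log\frac jn\quad(j>n).$$
The first bound gives $\sigma_n\le2n/M$, and $M$ is arbitrarily large. It also bounds the terms $j<n$ of the exponential sum by $2n^{-\delta M}$ in total. With $a=\delta Mn\log n$, the remaining terms sum to at most
$$\sum_{j>n}(n/j)^a\le2\big(n/(n+1)\big)^a\le2n^{-\delta M/2}.\qquad∎$$

**Lemma 2.** *Consider a moderate schedule. Let $(q_i)$ be nondecreasing and unbounded, and set $Q_j=\sum_{i=1}^jq_ih_{i-1}$. Let $(v_j)$ be a nonzero real sequence with $v_je^{Q_j}\to0$. Then*
$$V(p):=\sum_{j\ge0}v_je^{pt_j}$$
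*is entire, and the following hold.*

*(a) If infinitely many $v_j$ are nonzero, there are infinitely many $n$ with $v_n\ne0$ and*
$$|v_j|e^{q_{n+1}t_j}\le|v_n|e^{q_{n+1}t_n}\qquad\text{for all }j>n.\tag{7}$$

*(b) For every $\delta>0$, there are infinitely many $n$ such that $V$ has at most $n$ zeros in $(-\infty,q_{n+1}-\delta n]$.*

*Proof:* The series converges locally uniformly because $Q_j/t_j\to\infty$ and $t_j/\log j\to\infty$.

For (a), there are infinitely many $n$ at which $|v_n|e^{Q_n}$ is positive and not smaller than any later term. Since $Q_j-Q_n\ge q_{n+1}(t_j-t_n)$, they satisfy (7).

For (b), take a large $n$ as in (a) and consider
$$V_n(p):=\prod_{i=0}^{n-1}\Big(\frac d{dp}-t_i\Big)V(p)=\sum_{j\ge n}v_je^{pt_j}\prod_{i<n}(t_j-t_i).$$
We have $\prod_{i<n}\frac{t_j-t_i}{t_n-t_i}\le e^{\sigma_n(t_j-t_n)}$. For $p\le q_{n+1}-\delta n$, the ratio of the $j$-th term to the $n$-th is therefore at most $e^{-(\delta n-\sigma_n)(t_j-t_n)}$ in modulus. By Lemma 1, these ratios sum over $j>n$ to less than one. So $V_n$ has no zero on this half-line. By Rolle's theorem, each of the $n$ factors lowers the number of zeros by at most one, which proves (b).

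If only finitely many $v_j$ are nonzero, the same argument with the last nonzero index shows that $V$ has finitely many real zeros. Then (b) holds for all large $n$. ∎

When the $v_j$ are the jumps of an input with $U_je^{pt_{j+1}}\to0$ for every real $p$, summation by parts gives
$$V(p)=-p\,\hat U(p).\tag{8}$$

**Theorem 1.** *For every moderate schedule there are kernels $K_j$ and a constant $C$ such that all solutions of (1), (6) satisfy*
$$\|u[t]\|+|U(t)|\le C\exp\Big(-\int_0^t\mu_{N(\sigma)}d\sigma\Big)\|u[0]\|,\qquad t\ge0.\tag{9}$$
*For a periodic schedule, $K_j$ does not depend on $j$.*

*Proof:* Let $E(t)=\int_0^t\mu_{N(\sigma)}d\sigma$. This function is convex, with slope $\mu_k$ on $[t_{k-1},t_k]$. Call an input *admissible* if
$$U_j=(-1)^jx_je^{-E(t_{j+1})}$$
with $(x_j)$ bounded. Since $E$ is eventually increasing, an admissible input satisfies $|U(t)|\le Ce^{-E(t)}\sup|x_j|$ and $v_j=O(e^{-E(t_j)})$.

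*Step 1: At most one admissible input satisfies (5).* Suppose that $U\ne0$ is admissible and $\hat U(\mu_k)=0$ for all $k$. By (8), $V$ has at least $n+1$ zeros in $(-\infty,\mu_n]$ for all large $n$. Apply Lemma 2(b) with $q_1=\mu_1$ and $q_i=(\mu_{i-1}+\mu_i)/2$ for $i\ge2$. This is allowed because $E(t_j)-Q_j\to\infty$. For small $\delta$ we have $q_{n+1}-\delta n\ge\mu_n$, which is a contradiction.

*Step 2: Existence.* Let $X$ be the Banach space of sequences with finite norm $\sum_{j\ge0}|x_j-x_{j-1}|$, where $x_{-1}=0$. The concave function $\mu_kt-E(t)$ equals its maximum $F_k$ on all of $[t_{k-1},t_k]$. Outside this interval, its slope has modulus at least $ck$. Define
$$(\mathcal Ax)_k=(-1)^{k-1}\max\{\mu_k,1\}e^{-F_k}\hat U(\mu_k).$$
When $\mu_k\ge1$, this reads
$$(\mathcal Ax)_k=\sum_{j\ge0}(-1)^{k-1-j}\big(1-e^{-\mu_kh_j}\big)e^{\mu_kt_{j+1}-E(t_{j+1})-F_k}x_j.$$
The coefficients of $x_{k-1}$ and $x_{k-2}$ are $1+O(e^{-k})$ and $-1+O(e^{-k})$. By Lemma 1 with $n=k$ and $n=k-1$, the moduli of the other coefficients sum to $O(k^{-2})$. Thus, for all $k\ge1$,
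$$\big|(\mathcal Ax)_k-(x_{k-1}-x_{k-2})\big|\le Ck^{-2}\sup_j|x_j|.$$
Consequently $\mathcal A$ is an isomorphism of $X$ onto the space of summable sequences, plus a norm limit of finite-rank operators. It is injective by Step 1, hence invertible by the Fredholm alternative.

Since $F_k\ge\mu_kt_1-E(t_1)$, the sequence $\max\{\mu_k,1\}e^{-F_k}|u_k(0)/b_k|$ has sum at most $C\|u[0]\|$. So (5) has an admissible solution, linear in $u[0]$, with $\sup|x_j|\le C\|u[0]\|$.

*Step 3: Feedback form.* Apply Steps 1 and 2 to the moderate schedule $(t_{n+j}-t_n)_{j\ge0}$. The first value of the resulting input is a bounded linear functional of the initial state. Let $K_n$ be its kernel.

The part after $t_n$ of the input of Step 2 solves the moment problem for $u[t_n]$. It is admissible for the shifted schedule because $\mu_{N-n}\le\mu_N$. By uniqueness, its first value is given by (6). Hence the closed loop generates the input of Step 2. For a periodic schedule, all shifted schedules coincide.

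*Step 4: The state.* Let $t\in[t_{n-1},t_n)$. Proposition 2 with $p=\mu_n$, together with $|b_k|/|\mu_k-\mu_n|\le C/|k-n|$, gives
$$\sum_{k\ne n}u_k(t)^2\le Ce^{-2E(t)}\|u[0]\|^2.$$
For large $n$, Proposition 2 at $t_{n-1}$ with $p=\mu_{n-1}$ gives $|u_n(t_{n-1})|\le Ce^{-E(t_{n-1})}\|u[0]\|$. Then
$$|u_n(t)|\le e^{-\mu_n(t-t_{n-1})}|u_n(t_{n-1})|+|b_nU(t)|/\mu_n\le Ce^{-E(t)}\|u[0]\|.$$
For the finitely many remaining $n$, the bound on $u_n$ follows from (3). ∎

### 3.2 Finite Horizon

The next lemma is classical [19].

**Lemma 3.** *Let $(r_n)$ be $D$-regular and $\Pi(s)=\prod_n(1-s^2/r_n^2)$. For all $\delta,d>0$ there are $C,c>0$ such that*
$$|\Pi(s)|\le Ce^{\pi D|\operatorname{Im}s|+\delta|s|}\quad(s\in\mathbb C),\qquad|\Pi'(r_n)|\ge ce^{-\delta r_n},$$
*and $|\Pi(s)|\ge ce^{\pi D|\operatorname{Im}s|-\delta|s|}$ whenever $|s\pm r_n|\ge d$ for all $n$.*

The entire functions $L_n(s)=\Pi(s)/\big(\Pi'(r_n)(s-r_n)\big)$ equal one at $r_n$ and vanish at the other points of the sequence. Lemma 3 and the maximum principle near $r_n$ give, for every $\delta>0$,
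$$|L_n(s)|\le Ce^{\delta r_n+\pi D|\operatorname{Im}s|+\delta|s|}.\tag{10}$$

We need Pólya's gap theorem in the following quantitative form.

**Lemma 4.** *Let $(r_n)$ be $D$-regular, $\delta>0$, and $R_\delta=\{|\operatorname{Re}\zeta|<\delta,\ |\operatorname{Im}\zeta|<\pi D+\delta\}$. Let $g$ be analytic in the half-strip $\zeta_0+R_\delta+[0,\infty)$ and equal there, for large $\operatorname{Re}\zeta$, to an absolutely convergent series $\sum a_ne^{-r_n\zeta}$. Then*
$$|a_n|e^{-r_n\operatorname{Re}\zeta_0}\le Ce^{\delta r_n}\|g\|_{L^2(\zeta_0+R_\delta)},$$
*where $C$ depends only on $(r_n)$ and $\delta$.*

*Proof:* Let $\Gamma=\partial R_{\delta/2}$. Its points lie at distance at least $\delta/2$ from the segment $[-i\pi D,i\pi D]$. By (10) with $\delta/4$, the Borel transform $B_n$ of $L_n$ is bounded by $Ce^{\delta r_n}$ on $\Gamma$, and Pólya's representation [20] reads
$$L_n(s)=\frac1{2\pi i}\oint_\Gamma B_n(\zeta)e^{s\zeta}d\zeta.$$
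Termwise integration gives, for large real $x$,
$$\frac1{2\pi i}\oint_\Gamma B_n(\zeta)g(\zeta_0+x-\zeta)d\zeta=a_ne^{-r_n(\zeta_0+x)}.$$
Both sides are analytic in $x$ near $[0,\infty)$, so the identity holds at $x=0$. The mean value property bounds $g$ on $\zeta_0-\Gamma$ by $C\|g\|_{L^2(\zeta_0+R_\delta)}$. ∎

The main ingredient of Theorem 2 is a sampling inequality for real exponentials.

**Lemma 5.** *Let $(w_k)$ be $\ell/\pi$-regular, $(s_j)$ be $D$-regular, $w_*>0$, and $0<\kappa<\kappa(D)$. For*
$$f(\tau)=a_0\tau e^{-w_*^2\tau}+\sum_{k\ge1}a_ke^{-w_k^2\tau},\tag{11}$$
*put $|f|_a=|a_0|+\sum_k|a_k|e^{-aw_k}$ and $S_\kappa(f)=\sup_j|f(1/s_j)|e^{-\kappa s_j}$. There are $a,C>0$ such that $|f|_a\le CS_\kappa(f)$ for all finite sums (11).*

*Proof:* Let $F(s)=f(1/s)$ and $\Theta(a)=a^2/4-\pi^2D^2/a^2$. In Steps 1 and 2, $a>0$ and $\rho\in\mathbb R$ are arbitrary, and $f$ is any series (11) with $M:=|f|_a+S_\rho(f)<\infty$.

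*Step 1: Growth on the real axis.* We show that, for every $\rho'>\max\{\rho,\Theta(a)\}$,
$$|F(s)|\le CMe^{\rho's},\qquad s>0.\tag{12}$$
Let $\theta=\arctan(2\pi D/a^2)$. Since $aw-w^2x\le a^2/(4x)$ for $x>0$, we have
$$|F(s)|\le C|f|_a\exp\frac{a^2|s|^2}{4\operatorname{Re}s}\qquad\text{for }|\arg s|\le\theta.$$
On the two boundary rays,
$$\frac{a^2|s|^2}{4\operatorname{Re}s}-\pi D|\operatorname{Im}s|=\Theta(a)\operatorname{Re}s.\tag{13}$$
Choose $\rho_1$ with $\max\{\rho,\Theta(a)\}<\rho_1<\rho'$. With $\Pi$ and $L_j$ built from $(s_j)$, set
$$J(s)=\sum_jF(s_j)e^{-\rho_1s_j}L_j(s),\qquad Z(s)=\frac{F(s)e^{-\rho_1s}-J(s)}{\Pi(s)}.$$
For small $\delta$, (10) gives $|J(s)|\le CMe^{\pi D|\operatorname{Im}s|+\delta|s|}$.

The function $Z$ is analytic in the sector and bounded near its vertex. It has exponential type there, by Lemma 3 and the maximum principle in small discs around the $s_j$. By (13) and Lemma 3, $|Z(s)|\le CMe^{2\delta|s|}$ on the rays. Since $2\theta<\pi$, the Phragmén–Lindelöf principle gives $|Z(s)|\le CMe^{2\delta s/\cos\theta}$ for $s>0$. As $F=e^{\rho_1s}(J+\Pi Z)$, (12) follows for small $\delta$.

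*Step 2: From growth back to coefficients.* We show that, for $a'>0$,
$$\frac{a'^2-\ell^2}4>\max\{\rho,\Theta(a)\}\quad\Longrightarrow\quad|f|_{a'}\le C\big(|f|_a+S_\rho(f)\big).\tag{14}$$
Choose $\rho'$ strictly between the two sides of the hypothesis. By (12),
$$g(z)=\frac z{2\sqrt\pi}\int_0^\infty F(s)e^{-z^2s/4}\frac{ds}{\sqrt s}\tag{15}$$
is analytic where $\operatorname{Re}z^2>4\rho'$. The subordination formula
$$\frac z{2\sqrt\pi}\int_0^\infty e^{-w^2/s-z^2s/4}\frac{ds}{\sqrt s}=e^{-wz}\qquad(w,z>0)$$
and its derivative in $w$ give, for real $z\ge a$,
$$g(z)=\frac{a_0z}{2w_*}e^{-w_*z}+\sum_ka_ke^{-w_kz}.\tag{16}$$
For small $\delta$, the closed half-strip $\{\operatorname{Re}z\ge a'-3\delta,\ |\operatorname{Im}z|\le\ell+\delta\}$ lies in $\{\operatorname{Re}z^2>4\rho'\}$. Apply Lemma 4 to the series in (16), with the sequence $(w_k)$ and $\zeta_0=a'-2\delta$. This gives $|a_k|e^{-a'w_k}\le CMe^{-\delta w_k}$, and (14) follows by summation.

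Note that
$$\frac{a^2-\ell^2}4>\Theta(a)\qquad\text{for }0<a<\frac{2\pi D}\ell.\tag{17}$$

*Step 3: Uniqueness.* Suppose that $|f|_a<\infty$ for some $0<a<2\pi D/\ell$ and that $F(s_j)=0$ for all $j$. Then $S_\rho(f)=0$ for every $\rho$. Let $a_*=\inf\{a>0:|f|_a<\infty\}$. If $a_*>0$, then (17) allows us to use (14) with $a$ slightly above $a_*$ and $a'$ slightly below it, a contradiction. Hence $a_*=0$.

Since $\Theta(a)\to-\infty$ as $a\to0$, (12) now holds for every real $\rho'$. So (15) defines an odd entire function. Lemma 4 with $\zeta_0=-2$ and $\delta=1$ gives $\sum|a_k|<\infty$. Thus (16) holds for $\operatorname{Re}z\ge0$, and $g(z)=O(1+|z|)$ there. By oddness this bound holds everywhere, so $g$ is linear. It tends to zero along the positive axis, so $g=0$. Letting $z\to+\infty$ in (16) shows successively that all coefficients vanish.

*Step 4: Conclusion.* Since $\kappa<\kappa(D)$, we can fix $a$ with $\sqrt{\ell^2+4\kappa}<a<2\pi D/\ell$. By (17), (14) applies with $\rho=\kappa$ and some $a'<a$.

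If the lemma fails for this $a$, there are finite sums $f_n$ with $|f_n|_a=1$ and $S_\kappa(f_n)\to0$. By (14) they are bounded in $|\cdot|_{a'}$, so a subsequence converges in $|\cdot|_a$. Its limit has norm one and vanishes at every $1/s_j$. This contradicts Step 3. ∎

**Theorem 2.** *Let the schedule have rate $D>\ell^2/(2\pi)$, and let $0<\kappa<\kappa(D)$. There are kernels $K_j$ and a constant $C$ such that all solutions of (1), (6) satisfy*
$$\|u[t]\|+|U(t)|\le Ce^{-\kappa/(T-t)}\|u[0]\|,\qquad0\le t<T.\tag{18}$$

*Proof:* Fix $\kappa<\kappa_1<\kappa_2<\kappa(D)$ and $w_*>0$ with $w_*^2+\mu_1>0$. Let $(w_k)$ enumerate the distinct numbers $\sqrt{\mu+w_*^2}$ with $\mu\in\{0,\mu_1,\mu_2,\dots\}$. By (2), this sequence is $\ell/\pi$-regular.

For a finite sum $\varphi(t)=\sum_k\xi_kb_ke^{\mu_kt}$, put
$$I_j=\int_{t_j}^{t_{j+1}}\varphi(t)dt,\qquad\|I\|_*^2=\sum_jI_j^2e^{-2\kappa_2s_j},\qquad f(\tau)=e^{-w_*^2\tau}\int_0^{T-\tau}\varphi(t)dt.$$
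The function $f$ has the form (11). The coefficient associated with $\mu_k\ne0$ is $\xi_kb_ke^{\mu_kT}/\mu_k$, and $a_0=-\xi_kb_k$ if $\mu_k=0$. Since the $s_j$ are separated,
$$|f(1/s_j)|\le\sum_{i<j}|I_i|\le Ce^{\kappa_2s_j}\|I\|_*.$$
Lemma 5 gives $|\xi_k|\le Ce^{Ck-\mu_kT}\|I\|_*$, and hence $\sum\xi_k^2\le C\|I\|_*^2$.

The functional $I\mapsto-\sum\xi_ku_k(0)$ is therefore well defined, with norm at most $C\|u[0]\|$. The Riesz theorem provides $(U_j)$ such that
$$\sum_jU_jI_j=-\sum_k\xi_ku_k(0)\ \text{ for all }\varphi,\qquad\sum_jU_j^2e^{2\kappa_2s_j}\le C\|u[0]\|^2.$$
The first relation is (5). Among all solutions of (5), select the one that minimizes $\sum U_j^2e^{2\kappa_2s_j}$. It is unique and depends linearly and boundedly on $u[0]$.

The same construction applies from any initial time $t_n$. Let $K_n$ be the kernel that gives the first value of the corresponding minimizer. The part of a minimizer after $t_n$ is the minimizer for the state $u[t_n]$, since otherwise the cost could be lowered. Hence (6) generates the selected input.

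Since $s_{j+1}/s_j\to1$, this input satisfies $|U(t)|\le Ce^{-\kappa_1/(T-t)}\|u[0]\|$. Apply Proposition 2 with $E(t)=\kappa_1/(T-t)$ and $p=E'(t)$. Splitting the sum at $\mu_k=2p+1$ and using (2), we get
$$\sum_kb_k^2\min\{T,|\mu_k-p|^{-1}\}^2\le C(1+p)^{3/2}.$$
This factor is polynomial in $1/(T-t)$ and is absorbed by $\kappa_1-\kappa$. ∎

**Remark 2 (Output feedback).** Set $U_0=0$, and for $j\ge1$ evaluate (6) by means of Proposition 1. This is a causal linear controller that uses only $Y$. In both proofs, the kernels $K_j$ with $j\ge1$ are those of the schedule starting at $t_1$. Hence (18) remains valid, and (9) holds for $t\ge t_1$ with the integral replaced by $\int_{t_1}^t\mu_{N(\sigma)-1}d\sigma$. The sensor may be collocated or anti-collocated.

## 4. Event-Triggered Boundary Control

An event-triggered controller produces a schedule and an input for each initial condition. The results of this section make no assumption on how they are produced. They cover nonlinear, dynamic and noncausal rules with full knowledge of the state.

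### 4.1 Infinite Horizon

**Theorem 3.** *Let $u\not\equiv0$ be a solution of (1) with an arbitrary input held on a moderate schedule.*

*(a) There is an integer $m\ge0$ such that*
$$\limsup_{t\to\infty}\|u[t]\|\exp\int_0^t\mu_{N(\sigma)+m}d\sigma=\infty.$$

*(b) If $(-1)^ku_k(0)/b_k>0$ for all $k$, then for every $\delta>0$,*
$$\limsup_{t\to\infty}\|u[t]\|\exp\int_0^t\big(\mu_{N(\sigma)}+\delta N(\sigma)\big)d\sigma=\infty.$$

*Proof:* We begin with an observation. Suppose that $\|u[t]\|=O\big(\exp(-\int_0^tq_{N(\sigma)}d\sigma)\big)$, where $q_i=\mu_{i+m}$ or $q_i=\mu_i+\delta i$. Apply (4) on the two intervals of length $j^{-2}$ adjacent to $t_j$. For large $j$ this gives
$$|U_{j-1}|+|U_j|\le Cj^2\exp\Big(-\sum_{i=1}^jq_ih_{i-1}\Big).\tag{19}$$
Thus (8) holds, and letting $t\to\infty$ in (3) gives (5). The factor $j^2$ is absorbed if each $q_i$ is lowered by $ci$, for any $c>0$.

(b) Suppose that the upper limit is finite. By (19), Lemma 2(b) applies with $q_i=\mu_i+\delta i/2$ and with $\delta/2$ in place of $\delta$. So $V$ has at most $n$ zeros in $(-\infty,\mu_{n+1}]$ for infinitely many $n$. By (5), however, the numbers $\hat U(\mu_k)$ alternate in sign. Hence $\hat U$ has at least $n$ zeros in $(\mu_1,\mu_{n+1})$. For large $n$, $V=-p\hat U$ then has at least $n+1$ zeros in $(-\infty,\mu_{n+1}]$, a contradiction.

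(a) Suppose that the upper limit is finite for every $m$. By (5) and (8), $V(\mu_k)=O(k^2)$. If $v_j=0$ for all $j\ge1$, then $U$ is constant, hence zero by (19), and (5) gives $u\equiv0$. Otherwise
$$M(p):=\max_j|v_j|e^{pt_j}\ge ce^{pt_1}\qquad(p\ge0).$$
Let $p_k=(\mu_k+\mu_{k+1})/2$, and let $n_k$ be the smallest index at which $M(p_k)$ is attained. The sequence $(n_k)$ is nondecreasing.

Assume that $n_{k-1}=n_k=n\le k$. Maximality at $p_{k-1}$ for $j<n$, and at $p_k$ for $j>n$, gives
$$|v_j|e^{\mu_kt_j}\le|v_n|e^{\mu_kt_n}e^{-ck|t_j-t_n|}.$$
For large $k$ we have $\sum_{j\ne n}e^{-ck|t_j-t_n|}\le\frac12$ for all $n\le k$. This follows from Lemma 1 for large $n$, and from dominated convergence for the finitely many other $n$. Hence $|V(\mu_k)|\ge M(\mu_k)/2\ge ce^{\mu_kt_1}$, which is impossible for large $k$.

Therefore $n_k\ge\min\{n_{k-1},k\}+1$ for all large $k$. It follows that $n_k\ge k-m$ for all $k$ and some $m\ge0$. In particular, infinitely many $v_j$ are nonzero. By (19) with $m+1$ in place of $m$, Lemma 2(a) applies with $q_i=p_{i+m}$. It gives $n_{n+1+m}\le n$ for some $n$, a contradiction. ∎

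**Remark 3.** The initial conditions in (b) do not depend on the schedule, and $\mu_{N+1}-\mu_N\sim2\pi^2N/\ell^2$. For these initial conditions, no trigger that generates a moderate schedule improves the rate in (9) by a fixed fraction of one spectral gap. By (a), the gain on any other nonzero trajectory is at most a fixed shift of the eigenvalue index.

**Corollary 1.** *Let $h>0$ and $\gamma=\pi^2/(3\ell^2h^2)$.*

*(a) For $t_j=jh$, a time-invariant feedback (6), and also its output feedback version, gives $\|u[t]\|\le Ce^{-\gamma t^3+Ct^2}\|u[0]\|$.*

*(b) Every solution $u\not\equiv0$ whose update times have a minimal dwell-time and satisfy $\limsup_{t\to\infty}N(t)/t\le1/h$ obeys*
$$\limsup_{t\to\infty}t^{-3}\log\|u[t]\|\ge-\gamma.$$

*Proof:* Insert $\mu_k=\pi^2k^2/\ell^2+O(k)$ in Theorem 1, Remark 2 and Theorem 3(a). If there are only finitely many updates, first add fictitious ones with spacing $h$. ∎

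### 4.2 Finite Horizon

We use the following form of the Duffin–Schaeffer theorem [21]. Let $(\omega_n)_{n\in\mathbb Z}$ be a separated real sequence with $\omega_n-\pi n/\ell$ bounded, and let $0<l<\ell$. Then
$$\|\psi\|_{L^2(-l,l)}^2\le C\sum_n\Big|\int_{-l}^l\psi(x)e^{-i\omega_nx}dx\Big|^2\qquad\text{for all }\psi\in L^2(-l,l).\tag{20}$$
By (2), this applies to $\Lambda=\{\pm\sqrt{\mu_k}:\mu_k>0\}$. Let $G(z,\tau)=(4\pi\tau)^{-1/2}e^{-z^2/(4\tau)}$ denote the heat kernel.

**Lemma 6.** *Let $T<\infty$, $0<l<\ell$ and $0<\eta\le\infty$. Let $\nu$ be a finite real measure on $(0,T]$ such that $W(w)=\int e^{-w^2\tau}d\nu(\tau)$ satisfies $W(\sqrt{\mu_k})=O(e^{-\mu_kT/2})$. Assume that*
$$B(y):=\int\tau^{-1/2}\exp\Big(\frac{(y^2-l^2)_+}{4\tau}\Big)d|\nu|(\tau)<\infty\qquad\text{for }|y|<\eta.$$
*Then $H(x)=\int G(x,\tau)d\nu(\tau)$ extends analytically to $|\operatorname{Im}z|<\eta$, and*
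$$\|H(\cdot+iy)\|_{L^2(\mathbb R)}\le C\big(B(y)+e^{y^2/T}\big),\qquad|y|<\eta,\tag{21}$$
*with $C$ independent of $y$.*

*Proof:* For $0<\vartheta\le1$, let $\psi(x)=\int G(x+iy,\tau+\vartheta)d\nu(\tau)$. Its Fourier transform is $\mathcal F\psi(w)=W(w)e^{-\vartheta w^2-wy}$. Since $2|wy|\le Tw^2/2+2y^2/T$,
$$\sum_{w\in\Lambda}|\mathcal F\psi(w)|^2\le Ce^{2y^2/T}.$$
Let $\psi_1$ equal $\psi$ for $|x|>l$ and zero elsewhere. Writing $y^2-x^2=(y^2-l^2)-(x^2-l^2)$ in the modulus of the kernel, we get
$$|\psi_1(x)|\le B(y)e^{-(x^2-l^2)/(4T+4)}.$$
As $\Lambda$ is separated,
$$\sum_{w\in\Lambda}|\mathcal F\psi_1(w)|^2\le C\|\mathcal F\psi_1\|_{H^1(\mathbb R)}^2\le CB(y)^2.$$
Applying (20) to $\psi-\psi_1$ now gives $\|\psi\|_{L^2(\mathbb R)}\le C(B(y)+e^{y^2/T})$, uniformly in $\vartheta$.

By Plancherel's theorem and monotone convergence as $\vartheta\to0$, the $L^2$ norm of $W(w)e^{-wy}$ obeys the same bound for all $|y|<\eta$. Since $W=\mathcal FH$, Fourier inversion gives the extension and (21). ∎

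**Theorem 4.** *Let $u\not\equiv0$ be a solution of (1) with an arbitrary input held on a schedule of rate $D$. If $\|u[t]\|\to0$ as $t\to T$, then $D\ge\ell^2/(2\pi)$ and*
$$\limsup_{t\to T}\,(T-t)\log\|u[t]\|\ge-\kappa(D).$$

*Proof:* Since $h_j=(s_{j+1}-s_j)/(s_js_{j+1})\ge cs_j^{-2}$, (4) gives $|U_j|\le Cs_j^2\sup_{[t_j,t_{j+1}]}\|u[t]\|$. Define
$$\kappa_0=\sup\{\kappa\in\mathbb R:U_j=O(e^{-\kappa s_j})\}.$$
Then $\kappa_0\ge0$. Moreover, $\kappa_0\ge\kappa$ whenever $\kappa>0$ and $\|u[t]\|=O(e^{-\kappa/(T-t)})$. Both claims therefore follow from $\kappa_0\le\kappa(D)$, which we now prove.

Letting $t\to T$ in (3) gives, as an improper integral at $\tau=0$,
$$\int_0^Te^{-\mu_k\tau}U(T-\tau)d\tau=O(e^{-\mu_kT}).\tag{22}$$
We study the Dirichlet series
$$\Phi(\zeta)=\sum_jv_j\sqrt{s_j}\,e^{-s_j\zeta},$$
which converges absolutely for $\operatorname{Re}\zeta>0$.

*Case 1: $\kappa(D)<\kappa_0<\infty$.* The equation $\dot u_1=-\mu_1u_1+b_1U$ shows that the improper integral $P(\tau)=\int_0^\tau U(T-\sigma)d\sigma$ exists and is continuous on $[0,T]$. Also $P(\tau)=O(e^{-\kappa/\tau})$ for every $\kappa<\kappa_0$.

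Integrating (22) by parts, we see that Lemma 6 applies to $d\nu=P\,d\tau$ in the strip of half-width $\sqrt{l^2+4\kappa_0}$. Letting $l\to\ell$, we find that $H$ is even and analytic in
$$|\operatorname{Im}z|<\eta:=\sqrt{\ell^2+4\kappa_0}.$$
For real $x\ne0$, the identity $G_{xxxx}=G_{\tau\tau}$, an integration by parts and a summation by parts give
$$H''''(x)=P(T)G_\tau(x,T)-(4\pi)^{-1/2}\Phi(x^2/4).$$
Thus $\Phi(z^2/4)$ extends to an even analytic function in the strip. Equivalently, $\Phi$ extends analytically to the region
$$\operatorname{Re}\zeta>\frac{(\operatorname{Im}\zeta)^2}{\eta^2}-\frac{\eta^2}4.$$
The points $-\kappa_0\pm i\pi D$ lie in this region exactly when $\eta>2\pi D/\ell$, that is, when $\kappa_0>\kappa(D)$. For small $\delta$, Lemma 4 therefore applies with $\zeta_0=-\kappa_0-2\delta$, and gives $v_j=O(e^{-(\kappa_0+\delta)s_j})$.

In particular, $U_j$ converges. Multiplying (22) by $\mu_k$ and letting $k\to\infty$ shows that its limit is zero. Hence $U_j=-\sum_{i>j}v_i=O(e^{-(\kappa_0+\delta)s_j})$, contrary to the definition of $\kappa_0$.

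*Case 2: $\kappa_0=\infty$.* Now $\Phi$ is entire and $\sum v_j=0$. Let $\nu$ have mass $v_j$ at $1/s_j$. The left side of (22) equals $-W(\sqrt{\mu_k})/\mu_k$ for large $k$. So Lemma 6 applies with $\eta=\infty$ and $l^2=3\ell^2/4$, and $H(z)=(4\pi)^{-1/2}\Phi(z^2/4)$.

Put $\delta=\ell^2/32$. For large $\kappa$, define
$$M(\kappa)=\sup_j|v_j|\sqrt{s_j}\,e^{\kappa s_j}<\infty,\qquad\Omega=\Big\{-\kappa-2\delta<\operatorname{Re}\zeta<-\kappa,\ |\operatorname{Im}\zeta|<\frac{\ell\sqrt\kappa}2\Big\}.$$
The rectangle $\Omega$ contains at least $c\sqrt\kappa$ disjoint sets $\zeta_0+R_\delta$ with $\operatorname{Re}\zeta_0=-\kappa-\delta$. Applying Lemma 4 to each and summing, we obtain
$$\sqrt\kappa\,M(\kappa)^2\le C\|\Phi\|_{L^2(\Omega)}^2.\tag{23}$$

Write $\zeta\in\Omega$ as $z^2/4$ with $z=x+iy$ and $y>0$. Then $4\kappa<y^2-x^2<4\kappa+8\delta$ and $|x|y<\ell\sqrt\kappa$. Hence
$$|x|<\ell/2,\qquad4\kappa<y^2<4\kappa+\ell^2/2.$$
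The range of $y$ has length $O(\kappa^{-1/2})$, and the Jacobian is $|z|^2/4=O(\kappa)$. On this range, $(y^2-l^2)_+/4\le\kappa-\ell^2/16$. The powers of $\kappa$ cancel, and (21) and (23) yield
$$M(\kappa)\le C_0\Big(\sum_j|v_j|\sqrt{s_j}\,e^{(\kappa-\ell^2/16)s_j}+e^{4\kappa/T}\Big),$$
with $C_0$ independent of $\kappa$.

Choose $n$ with $C_0\sum_{j>n}e^{-\ell^2s_j/16}\le\frac12$. The terms $j>n$ are absorbed by the left side, so $M(\kappa)\le C(e^{\kappa s_n}+e^{4\kappa/T})$. Letting $\kappa\to\infty$ shows that $v_j=0$ whenever $s_j>\max\{s_n,4/T\}$.

Thus $U$ has finitely many jumps and vanishes near $T$. Extended by zero, $u$ is a solution on $[0,\infty)$ that vanishes for $t\ge T$. After adding fictitious periodic updates, this contradicts Theorem 3(a). ∎

Theorems 2 and 4 show that the critical sampling diameter and the critical dwell-time have the same asymptotics.

**Corollary 2.** *Consider any schedule with $T<\infty$.*

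*(a) If $\limsup_jh_j/(T-t_j)^2<2\pi/\ell^2$, a linear state or output feedback that updates at a subset of the $t_j$ drives every solution and its input to zero as $t\to T$.*

*(b) If $\liminf_jh_j/(T-t_j)^2>2\pi/\ell^2$, the only solution with $\|u[t]\|\to0$ as $t\to T$ is $u\equiv0$, whatever the values $U_j$.*

*Proof:* We have $s_{j+1}-s_j=h_j/\big((T-t_j)(T-t_{j+1})\big)$.

In (a), $(T-t_{j+1})/(T-t_j)\to1$. So there are $D>\ell^2/(2\pi)$ and $d<1/D$ with $s_{j+1}-s_j<d$ for large $j$. Keep $s_0$ and one $s_j$ from each interval $[n/D,n/D+d]$ with $n$ large. This gives a schedule of rate $D$, and Theorem 2 and Remark 2 apply.

In (b), there is $D<\ell^2/(2\pi)$ with $s_{j+1}-s_j>1/D$ for large $j$. Each interval $[n/D,(n+1)/D)$ with $n$ large contains at most one $s_j$. Adding the midpoints of the empty intervals gives a schedule of rate $D$, and Theorem 4 applies. ∎

**Remark 4.** For a schedule of rate $D$, we have $\int_0^t\mu_{N(\sigma)}d\sigma\sim\pi^2D^2/(\ell^2(T-t))$. So $\kappa(D)$ is the exponent suggested by (9), reduced by $\ell^2/4$. The threshold can be read as a Nyquist rate in the clock $s=1/(T-t)$. Indeed, $u_t=u_{xx}$ has the solution
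$$u(x,t)=\sqrt s\,e^{(x^2-\eta^2)s/4}\sin(\eta xs/2).$$
Its value at $x=1$ changes sign $D=\eta/(2\pi)$ times per unit of $s$, and its envelope has the exponent $(\eta^2-1)/4=\kappa(D)$.

## 5. Numerical Example

We evaluate the formulas for the plant simulated in [9], with $\varepsilon=1$, $\lambda=10$ and $q=5.1$. Here $\ell=1$ and $\mu_k=\nu_k^2-10$, where the $\nu_k>0$ solve $\nu_k\cot\nu_k=-5.1$. The first five eigenvalues are approximately $-2.9$, $19.8$, $60.6$, $120.3$ and $199.6$.

For $h=0.1$, the integral in (9) is about $39.7$ at $t=0.5$, and the optimal cubic coefficient is $\gamma\approx329$. The sampling diameter certified in [9] is about $8\times10^{-4}$. That guarantee also covers schedules unknown to the controller, which ours does not.

For $T=1$, the schedule $t_j=1-1/(aj+1)$ has rate $1/a$, and the critical value is $a=2\pi$. For $a=1$, every positive exponent below $\pi^2-\frac14\approx9.62$ is achievable. For $a=6$, finite-time stabilization is still possible, with $\kappa(D)\approx0.024$. For $a=7$, and for the geometric schedule $t_j=1-2^{-j}$, no nonzero initial state can be driven to zero at $T$, even with unbounded inputs.

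## 6. Conclusion

This paper has determined the fastest convergence of a disturbance-free 1-D reaction-diffusion PDE under held boundary inputs, for two classes of schedules. For moderate schedules, the optimal decay rate after $N$ updates is the $N$-th eigenvalue, in the sense of Theorems 1 and 3. For schedules of rate $D$, finite-time stabilization has the threshold $\ell^2/(2\pi)$ and, above it, the optimal exponent $\kappa(D)$. In both classes, linear feedback on a fixed schedule matches the lower bounds that hold for every trigger.

The critical rate $D=\ell^2/(2\pi)$ is not decided here, nor is the exact decay for schedules between the two classes, such as $T-t_j\sim j^{-1/2}$. We have not studied robustness to disturbances, model errors or unknown timing.
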